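# Optimal sampling laws for shallow loops in planar Gaussian kernel density estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

A ring of nearly critical radius is barely able to leave a hole in a Gaussian kernel density estimate. Ren (2026) found the limit law of the longest degree-one persistence bar in this regime for centrally symmetric circular 4-designs. I ask whether some other arrangement of the same size can do better, and show that to first order none can. The setting is planar, with fixed bandwidth and fixed Gaussian observation error. The competitors are all probability laws on a disk whose squared radius is within $O(n^{-1/3})$ of the critical value, and they may vary with the sample size $n$. At every threshold, including zero, the largest probability that the rescaled bar exceeds the threshold converges to the value given by Ren's law. When that value is positive, it is attained exactly by the asymptotic 4-designs on the boundary circle, with explicit rates. In particular, the regular pentagon is optimal and the square is not. The proof rests on a sharp geometric inequality: among admissible harmonic perturbations of a radial quartic, the radial quartic maximizes the area of the set of linear tilts that leave a crater of given depth.

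**Keywords:** Persistent homology, kernel density estimation, stochastic ordering, circular designs, isoperimetric inequalities

**MSC Classification:** 62G07, 62G20, 55N31, 60E15, 52A40

## Introduction

Whether a small ring remains visible after smoothing and sampling depends on its radius and on how its mass is arranged. Ren (2026) studied rings whose squared radius is within $O(n^{-1/3})$ of the value at which a hole opens. The longest loop of the kernel density estimator (KDE) then has persistence of order $n^{-2/3}$, and it is absent with positive limiting probability. Ren showed that all centrally symmetric angular laws matching the uniform circle's moments through degree four share one limit law.

There the moment condition is a hypothesis that makes the local field radial. I ask whether it is also the answer to an optimization problem. *Among all ways to distribute mass in a disk of nearly critical radius, which one is most likely to show a loop, and which one shows the longest?*

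Averaging over rotations does not settle this, because bar length is not a concave function of the density. Moreover, breaking the symmetry lets the hole withstand more noise in some directions. The contest is close: the corners of the square's region of tolerated noise extend well beyond the circle's, and the ratio of the two areas is $3/\pi$.

### Main results and contributions.

Choose units in which the kernel variance and the error variance sum to one. The critical squared radius is then $2$. Let $L_n$ be the longest $H_1$ bar of the superlevel sets of the KDE. For fixed $s\in\mathbb R$ and $y\ge0$, Theorem 2.1 states that

$$
\sup_{\mu}\ \Pr\nolimits_\mu\big(8\pi e\,n^{2/3}L_n>y\big)\longrightarrow \Pi_s(y).
$$

The supremum runs over all latent laws $\mu$ on the disk $|w|^2\le 2+sn^{-1/3}$, and $\Pi_s$ is the survival function of Ren's limit law. For example, without observation error, the best probability of seeing a loop is $1-\exp(-s_+^3/27)+o(1)$.

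The paper makes three contributions.

1. It identifies Ren's law as the stochastic maximum over a nonparametric class and characterizes all asymptotic maximizers. For a fixed angular law and $s>0$, the 4-design condition is necessary and sufficient, and central symmetry plays no role.
2. It finds every subsequential limit law in this window. These laws come from a radial quartic plus a harmonic polynomial of degree at most four.
3. It proves a sharp area inequality for these quartics, with its equality cases (Theorem 2.2). This is the main step.

### Related work.

The closest work is Ren (2026). I take from it the model, the scaling, the radial limit law, the finiteness of the barcode, and the plan of controlling the exterior before passing to a local field. That paper treats a fixed symmetric 4-design. It leaves open the square, the odd polygons, uniformity over angular laws, and composite null hypotheses. Sections 6–7 address these points within the critical window. Earlier inference for the persistence of smoothed densities gives confidence sets (Fasy et al. 2014) and limit laws under Morse assumptions (Chazal et al. 2018).

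Extremal questions about persistence have been studied for other filtrations. Adams and Coskunuzer (2022) and Balitskiy, Coskunuzer and Mémoli (2024) bound lifespans by widths and related metric invariants. Bobrowski, Kahle and Skraba (2017) and Chenavier and Hirsch (2020) study the longest lifespans in Poisson complexes. None of these optimizes a sampling law. Closer in spirit, Wagner and Welzl (2001) show that balanced distributions maximize, among absolutely continuous ones, the probability that a random convex hull contains the origin.

The last step of the area inequality borrows a standard idea from symmetrization: derive a differential inequality for the areas of level sets that becomes an equality in the radial case. See Talenti (1976), and Giarrusso and Nunziante (1984) for first-order equations.

Sections 1–2 give the model and results. Sections 3–5 reduce the statistical problem to the area inequality. Section 6 treats fixed angular laws, and Section 7 discusses interpretation. Appendix A contains the probability estimates, and Appendix B proves the area inequality.

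## 1 Model and conventions

Identify $\mathbb R^2$ with $\mathbb C$. Write $D_R$ for the closed disk of radius $R$ about the origin, $|K|$ for the area of a set $K$, and $x_+^k$ for $\max(x,0)^k$. Put $\phi_v(x)=(2\pi v)^{-1}e^{-|x|^2/(2v)}$.

Fix a kernel variance $H>0$ and an error variance $\lambda\ge0$. A change of length unit gives $H+\lambda=1$, which I assume throughout. Let $\mathcal P(\theta)$ be the set of Borel probability measures on $\{|w|^2\le\theta\}$. Under $\Pr_\mu$, the observations $X_1,\dots,X_n$ are independent, each being the sum of a point with law $\mu$ and an independent $N(0,\lambda I_2)$ error. Set

$$
\widehat f_n(x)=\frac1n\sum_{i=1}^n\phi_H(x-X_i),\qquad m=\mathbb E\widehat f_n=\phi_1*\mu,\qquad Z_n=\widehat f_n-m .
$$

Let $L_n$ be the longest $H_1$ bar of the closed superlevel filtration of $\widehat f_n$ on the plane, over any fixed field. It is zero if there is no bar. Fix $s\in\mathbb R$ and put

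$$
\theta_n=2+sn^{-1/3},\qquad \Lambda_n=8\pi e\,n^{2/3}L_n,\qquad
\sigma^2=\frac{16(1+\lambda^2)\,e^{2\lambda/(1+\lambda)}}{(1-\lambda)^2(1+\lambda)^3}.
$$

Throughout, $G\sim N(0,\sigma^2I_2)$, and $n$ is large enough that $0<\theta_n\le4$.

Five numbers measure how far $\mu_n\in\mathcal P(\theta_n)$ is from a 4-design on the boundary circle. With $d\widetilde\mu_n=e^{1-|w|^2/2}d\mu_n$, they are

$$
\delta_n=n^{1/3}\!\int(\theta_n-|w|^2)\,d\widetilde\mu_n\ge0,\qquad
\alpha_{n,j}=n^{(4-j)/6}M_{n,j}\quad(1\le j\le4),
$$

where $M_{n,j}=\int(\bar w/\sqrt2)^j\,d\widetilde\mu_n$. Since $(t/2)^2e^{1-t/2}$ increases on $[0,4]$, we have $|\alpha_{n,4}|\le1+o(1)$.

## 2 Main theorem

For $U>0$ and $0\le r\le(4U^3/27)^{1/2}$, let $0\le a\le c$ be the nonnegative roots of $Ux-x^3=r$. Then

$$
U=a^2+ac+c^2,\qquad r=ac(a+c),\qquad
y:=\int_a^c(Ux-x^3-r)\,dx=\tfrac14(c-a)^3(c+a). \tag{2.1}
$$

As $r$ increases, $y$ decreases strictly from $U^2/4$ to $0$. Let $r_U(y)$ be the inverse function, extended by zero when $y\ge U^2/4$ or $U\le0$. The scaling identity $r_U(y)=U^{3/2}r_1(y/U^2)$ shows that $r_U(y)$ increases with $U$, strictly where it is positive. Define

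$$
\Pi_s(y)=1-\exp\Big\{-\frac{r_{2s}(y)^2}{2\sigma^2}\Big\},\qquad\text{so that}\qquad
\Pi_s(0)=1-e^{-\kappa s_+^3},\quad \kappa=\frac{16}{27\sigma^2}.
$$

This is the law of Ren (2026, Theorem 6.1) in the present units. It is positive exactly when $s>0$ and $y<s^2$.

**Theorem 2.1** *Fix $H$, $\lambda$ and $s$ as above.*

*(i) For every $y\ge0$,*

$$
\lim_{n\to\infty}\ \sup_{\mu\in\mathcal P(\theta_n)}\Pr\nolimits_\mu(\Lambda_n>y)=\Pi_s(y).
$$

*(ii) Let $s>0$, $0\le y<s^2$ and $\mu_n\in\mathcal P(\theta_n)$. Then $\Pr_{\mu_n}(\Lambda_n>y)\to\Pi_s(y)$ if and only if*

$$
\delta_n\to0\qquad\text{and}\qquad\alpha_{n,j}\to0\quad(j=1,2,3,4).
$$

The condition in (ii) does not involve $y$. A sequence that is optimal at one such threshold is therefore optimal at all of them.

### The area inequality.

Define the *depth* of a continuous function $f$ on the plane by

$$
\operatorname{dep}f=\sup\Big\{\min_{\partial O}f-f(p):\ O\text{ bounded and open},\ p\in O\Big\}\ge0 .
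$$

Call $h(z)=h_1z+h_2z^2+h_3z^3+h_4z^4$ *admissible* if $|h_4|\le1/12$. Put

$$
Q_{U,h}(z)=\tfrac U2|z|^2-\tfrac14|z|^4+\operatorname{Re}h(z),\qquad
\Psi_{U,h}(g)=\operatorname{dep}\big(Q_{U,h}-g\cdot z\big).
$$

As a supremum of continuous functions, $\Psi_{U,h}$ is lower semicontinuous. Let $K_0(U,h)=\{\Psi_{U,h}>0\}$, and let $K_y(U,h)=\{\Psi_{U,h}\ge y\}$ for $y>0$.

**Theorem 2.2** *For all $U\in\mathbb R$, all $y\ge0$ and all admissible $h$,*

$$
|K_y(U,h)|\le\pi\,r_U(y)^2 .
$$

*If $r_U(y)>0$, equality holds exactly when $h$ is linear. In that case $K_y(U,h)$ is, up to a null set, the disk of radius $r_U(y)$ centered at $\nabla\operatorname{Re}h$.*

Appendix B proves this theorem.

**Corollary 2.3 (Uniformity in the radius)** *As $n\to\infty$,*

$$
\sup_{\theta>0}\Big|\sup_{\mu\in\mathcal P(\theta)}\Pr\nolimits_\mu(L_n>0)-\big(1-e^{-\kappa n(\theta-2)_+^3}\big)\Big|\longrightarrow0 .
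$$

*Proof* The inner supremum is a nondecreasing function of $s=n^{1/3}(\theta-2)$ with values in $[0,1]$. By Theorem 2.1 it converges pointwise to a continuous distribution function. Such convergence is uniform. □

## 3 The statistic as a depth

Suppose that $\ell=\min_{\partial O}f>f(p)$. The component of $\{f<\ell\}$ containing $p$ lies in $O$, and $f=\ell$ on its boundary. Replace $O$ by this component and $p$ by a minimizer of $f$ on it. I call the resulting pair a *basin*. A positive depth is thus a supremum over basins.

**Lemma 3.1** *For every sample, $L_n=\operatorname{dep}\widehat f_n$.*

*Proof* By Ren (2026, Proposition B.6 and its proof), the barcode consists of finitely many finite bars, and the sets $S_\ell=\{\widehat f_n\ge\ell\}$ with $\ell>0$ are compact and locally contractible.

Let $\ell_1>\ell_2>0$. Alexander duality is natural under inclusions (Hatcher 2002, §3.3). Hence $H_1(S_{\ell_1})\to H_1(S_{\ell_2})$ is nonzero exactly when the inclusion of the complements in the sphere is nonzero on $\widetilde H_0$. This happens exactly when a point $p$ with $\widehat f_n(p)<\ell_2$ lies in a bounded component of $\{\widehat f_n<\ell_1\}$. For $\ell_2\le0$, both conditions fail.

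The supremum of $\ell_1-\ell_2$ over such pairs, taken as zero if there are none, equals $L_n$ by the first description and $\operatorname{dep}\widehat f_n$ by the second. □

A *weak minimum* is a critical point with positive semidefinite Hessian. Let $\mathcal C_R$ be the set of $C^2$ functions with no weak minimum outside $D_R$. In the topology of $C^2$ convergence on compact sets, the complement of $\mathcal C_R$ is a countable union of closed sets, and $\operatorname{dep}$ is lower semicontinuous. So both are Borel.

**Lemma 3.2** *Let $f_n,q\in\mathcal C_R$. Suppose that $f_n\to q$ in $C^2$ on compact sets and that $q\to-\infty$ at infinity. Then $\operatorname{dep}f_n\to\operatorname{dep}q$. If all critical points of $q$ are nondegenerate, then also $\mathbf 1_{\{\operatorname{dep}f_n>0\}}\to\mathbf 1_{\{\operatorname{dep}q>0\}}$.*

*Proof* Choose $T>R$ with $\max_{\partial D_T}q<\min_{D_R}q$. The same inequality holds for $f_n$ when $n$ is large. A basin of any of these functions is connected and has its lowest point in $D_R$, so it lies in $D_T$. Therefore

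$$
|\operatorname{dep}f_n-\operatorname{dep}q|\le2\sup_{D_T}|f_n-q|.
$$

If $\operatorname{dep}f_n>0$ infinitely often, local minima of the $f_n$ accumulate at a weak minimum of $q$. Under nondegeneracy this is a strict local minimum, so $\operatorname{dep}q>0$. The converse follows from the convergence of depths. □

## 4 Exterior control

Write $\epsilon=n^{-1/6}$ and $N_n=\sqrt n\,\|Z_n\|_{C^2(D_4)}$. The constants $C$ in this section do not depend on $\mu$ or $n$.

**Lemma 4.1** *The event*

$$
\mathcal E_n=\{x\cdot\nabla\widehat f_n(x)<0\text{ for all }|x|\ge4\}\cap\{N_n\le\epsilon^{-1/2}\}
$$

*has probability tending to one, uniformly over $\mu\in\mathcal P(4)$.*

*Proof* Lemma A.1 gives $\mathbb EN_n^2\le C$, which handles the second condition.

Put $R_n^2=(1+\lambda)\log n$. If $\lambda>0$, then

$$
\Pr(\max_i|X_i|\ge R_n)\le n\exp\{-(R_n-2)^2/(2\lambda)\}\longrightarrow0,
$$

because $\lambda<1$. If $\lambda=0$, this probability is eventually zero. When $\max_i|X_i|<R_n$, every kernel decreases radially on $|x|\ge R_n$.

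Now let $4\le|x|\le R_n$. For $|w|\le2$ we have $x\cdot(x-w)\ge|x|^2/2$, so $x\cdot\nabla m\le-|x|^2m/2$. It therefore suffices to show that $|\nabla Z_n|<m$ on this annulus. Cover it by $O(R_n^2)$ unit squares $S$. On each square, $\inf_Sm\ge e^{-R_n^2/2-CR_n}$ and $\sup_Sm\le e^{CR_n}\inf_Sm$. Lemma A.1 and Markov's inequality give

$$
\Pr\Big(\sup_S|\nabla Z_n|\ge\inf_Sm\Big)\le Cn^{-1}e^{R_n^2/2+CR_n}=n^{-H/2+o(1)} .
$$

A union bound completes the proof. □

The next lemma replaces any assumption of symmetry. The mere existence of a hole forces the law to be close to an isotropic law on the boundary circle.

**Lemma 4.2** *Put $R^2=|s|+1$. For all large $n$ and every $\mu_n\in\mathcal P(\theta_n)$, the following holds on $\mathcal E_n$. Every weak minimum of $\widehat f_n$ lies in $D_{R\epsilon}$. If there is one, then*

$$
\delta_n\le C,\qquad|M_{n,1}|\le C\epsilon^2,\qquad|M_{n,2}|\le C\epsilon. \tag{4.1}
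$$

*Proof* Differentiating the kernel gives

$$
\Delta m+2x\cdot\nabla m+(|x|^2+2-\theta_n)\,m=-\int(\theta_n-|w|^2)\,\phi_1(x-w)\,d\mu_n(w).
$$

A weak minimum $p$ lies in $D_4$. It satisfies $|\nabla m(p)|\le\epsilon^{5/2}$ and $D^2m(p)\succeq-\epsilon^{5/2}I_2$. Hence

$$
\big[\Delta m(p)+2\epsilon^{5/2}\big]+|p|^2m(p)+\int(\theta_n-|w|^2)\phi_1(p-w)\,d\mu_n\le s\epsilon^2m(p)+10\epsilon^{5/2}.
$$

All three terms on the left are nonnegative, and $\phi_1(p-w)$ is bounded below by a positive constant. It follows that $|p|\le R\epsilon$, that $\delta_n\le C$, and that $\|D^2m(p)\|\le C\epsilon^2$.

The third derivatives of $m$ are uniformly bounded. Thus $\|D^2m(0)\|\le C\epsilon$ and $|\nabla m(0)|\le C\epsilon^2$. Finally, $M_{n,j}$ is a fixed multiple of the complex derivative $\partial_z^jm(0)$, by (A.1). □

## 5 Proof of Theorem 2.1

I first classify the possible limits. Put $U_n=2(s-\delta_n)$ and

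$$
h^{(n)}(z)=\sum_{j=1}^4\frac{8\,\alpha_{n,j}}{j!\,2^{j/2}}\,z^j,\qquad
F_n(z)=8\pi e\,\epsilon^{-4}\{\widehat f_n(\epsilon z)-\widehat f_n(0)\}.
$$

The quartic coefficient of $h^{(n)}$ is $\alpha_{n,4}/12$, so every limit of $h^{(n)}$ is admissible. Lemma 3.1 gives $\Lambda_n=\operatorname{dep}F_n$.

**Proposition 5.1** *Let $\mu_n\in\mathcal P(\theta_n)$. The following statements hold along any subsequence.*

*(a) If $U_n\to U\in\mathbb R$ and $h^{(n)}\to h$ coefficientwise, then*

$$
\Lambda_n\Rightarrow\Psi_{U,h}(G),\qquad\Pr(L_n>0)\to\Pr\{G\in K_0(U,h)\}.
$$

*(b) If $\delta_n+\sum_j|\alpha_{n,j}|\to\infty$, then $\Pr(L_n>0)\to0$.*

*Proof* (a) The bounds (4.1) hold with some constant. By Lemma A.2, $F_n\Rightarrow q:=Q_{U,h}+G\cdot z$ in $C^2$ on compact sets. Lemmas 4.1–4.2 give $\Pr(F_n\in\mathcal C_R)\to1$.

Since $\Delta q=2U-4|z|^2$ and $U\le2s$, we also have $q\in\mathcal C_R$. Admissibility gives $q\to-\infty$ at infinity. By Sard's theorem, the critical points of $q$ are almost surely nondegenerate. Apply Lemma 3.2 to a Skorokhod representation, and use the symmetry of $G$.

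(b) Suppose that $\Pr(L_n>0)\ge\eta>0$ along a subsequence. By Lemmas 4.1–4.2, the deterministic bounds (4.1) then hold for all large $n$ in it. So $U_n$ is bounded and Lemma A.2 applies.

Write $Q_n=Q_{U_n,h^{(n)}}$. There are numbers $\eta_n\to0$ such that, with probability at least $\eta/2$, some $p\in D_R$ satisfies

$$
D^2Q_n(p)\succeq-I_2,\qquad|\nabla Q_n(p)+G_n|\le\eta_n .
$$

Here $G_n$ is the empirical gradient from Lemma A.2. By (B.1) and the boundedness of $h_4^{(n)}$, such a point lies in the deterministic convex set

$$
\Gamma_n=\{z\in D_R:\ |2h^{(n)}_2+6h^{(n)}_3z|\le C\},
$$

on which $D^2Q_n$ is uniformly bounded.

If $|h_3^{(n)}|\to\infty$ along a further subsequence, the diameters of $\Gamma_n$ and $\nabla Q_n(\Gamma_n)$ tend to zero. Then $G_n$ falls, with probability at least $\eta/2$, in deterministic disks of vanishing radius. This contradicts $G_n\Rightarrow G$.

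So $h_3^{(n)}$ is bounded. As $\Gamma_n$ is nonempty, $h^{(n)}_2$ is bounded. Tightness of $G_n$ then bounds $h_1^{(n)}$. This contradicts the hypothesis of (b). □

*Upper bound.* Take any $\mu_n\in\mathcal P(\theta_n)$. Each subsequence has a further subsequence covered by (a) or (b). In case (b), $\Pr(\Lambda_n>y)\to0$. In case (a),

$$
\begin{aligned}
\limsup\Pr(\Lambda_n>y)&\le\Pr\{G\in K_y(U,h)\}\le1-\exp\Big\{-\frac{|K_y(U,h)|}{2\pi\sigma^2}\Big\}\\
&\le1-\exp\Big\{-\frac{r_U(y)^2}{2\sigma^2}\Big\}\le\Pi_s(y).
\end{aligned}\tag{5.1}
$$

The first inequality is the portmanteau theorem when $y>0$, and the second assertion of (a) when $y=0$. The second holds because, among sets of given area, the centered disk has the largest Gaussian measure, uniquely up to null sets. The third is Theorem 2.2. The fourth uses $U\le2s$.

*Attainment.* If $\delta_n$ and all $\alpha_{n,j}$ tend to zero, then (a) applies with $(U,h)=(2s,0)$. The limit has survival function $\Pi_s$, which is continuous on $(0,\infty)$. Hence $\Pr(\Lambda_n>y)\to\Pi_s(y)$ for all $y\ge0$. The uniform law on $|w|^2=\theta_n$ satisfies these conditions. This proves (i) and the sufficiency in (ii).

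*Necessity.* Suppose that $\Pr(\Lambda_n>y)\to\Pi_s(y)>0$. Then case (b) cannot occur, and every subsequential limit $(U,h)$ gives equality throughout (5.1). The fourth equality forces $U=2s$. The third forces $h$ to be linear. The second forces the disk $K_y(U,h)$ to be centered, so $h=0$. This proves Theorem 2.1. □

## 6 Fixed angular laws

Let $\nu$ be a fixed probability measure on the unit circle, with Fourier coefficients $\widehat\nu_j=\int\bar w^j\,d\nu$. Let $\mu_n$ be its dilation to radius $\sqrt{\theta_n}$. The law $\nu$ is a 4-design exactly when $\widehat\nu_1=\dots=\widehat\nu_4=0$.

**Corollary 6.1** *Let $s>0$.*

1. *If one of $\widehat\nu_1,\widehat\nu_2,\widehat\nu_3$ is nonzero, then $\Pr(L_n>0)\to0$.*
2. *If these three vanish and $\widehat\nu_4\ne0$, then $\Lambda_n\Rightarrow\Psi_{2s,h}(G)$ with $h(z)=\widehat\nu_4z^4/12$. Moreover, $\limsup\Pr(\Lambda_n>y)<\Pi_s(y)$ for $0\le y<s^2$.*
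3. *If $\nu$ is a 4-design, symmetric or not, then $\Pr(\Lambda_n>y)\to\Pi_s(y)$ for all $y\ge0$.*

*Proof* Here $\delta_n=0$ and $\alpha_{n,j}=(1+o(1))\,n^{(4-j)/6}\,\widehat\nu_j$. Apply Proposition 5.1, inequality (5.1) and Theorem 2.2. □

Every regular polygon with at least five vertices is therefore optimal. No fixed law with at most four atoms $w_i$ is optimal. Indeed, $\prod_i(w-w_i)$ has integral zero under such a law, whereas a 4-design integrates it to its nonzero constant term.

For the square, rotate so that $\widehat\nu_4=-1$. The limiting quartic separates as $\sum_{i=1}^2(sx_i^2-x_i^4/3)$. After tilting, its depth is the smaller of the two one-dimensional barriers. The rectangle bounded by the one-dimensional maxima gives the lower bound, and rays parallel to the axes give the upper bound. Rescaling (2.1) yields

$$
\Pr(\Lambda_n>y)\longrightarrow\Big[\operatorname{erf}\Big(\sqrt{3/8}\;r_{2s}(4y/3)/\sigma\Big)\Big]^2\qquad(y\ge0).
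$$

In particular, the square shows a loop with limiting probability $[\operatorname{erf}\sqrt{3\kappa s^3/4}\,]^2$. As $s\downarrow0$, this is asymptotic to $3/\pi$ times the optimal probability.

## 7 Statistical interpretation and further directions

Since $L_n$ is translation invariant, Theorem 2.1 holds for the class of laws supported in *some* disk of squared radius $\theta_n$. Take this class as a null hypothesis. For $s\le0$, the probability of observing any loop tends to zero uniformly over the class. For $s>0$ and $0<\alpha\le\Pi_s(0)$, choose $y_\alpha$ with $\Pi_s(y_\alpha)=\alpha$. The test that rejects when $\Lambda_n>y_\alpha$ has asymptotic size exactly $\alpha$, and the circular 4-designs are least favorable.

Corollary 2.3 also gives a sharp resolution limit for this statistic. Fix $0<\beta<1$. The infimum of the squared radii at which some arrangement shows a loop with probability at least $\beta$ is

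$$
2+(1+o(1))\Big(\frac{-\log(1-\beta)}{\kappa n}\Big)^{1/3}.
$$

These are first-order statements in the plane at a fixed bandwidth. I do not claim that the uniform circle is optimal at finite $n$, and the results do not rank the 4-designs among themselves. Both questions remain open, as does the analogue for voids in higher dimensions. The proof of Theorem 2.2 uses two planar facts: the pairing of perpendicular lines, and the convexity of the region where the Hessian is positive definite.

## Appendix A Probability estimates

**Lemma A.1** *For every unit square $S$ and every law $\mu$,*

$$
\mathbb E\|Z_n\|_{C^2(S)}^2\le C_H\,n^{-1}\sup_Sm .
$$

*Proof* For multi-indices $|\beta|\le4$, we have $|D^\beta\phi_H|^2\le C\phi_H$. Therefore $\mathbb E|D^\beta Z_n(x)|^2\le Cm(x)/n$. Integrate over $S$ and use the Sobolev embedding $W^{4,2}(S)\subset C^2(S)$. □

**Lemma A.2** *Suppose that $\mu_n\in\mathcal P(\theta_n)$ satisfies (4.1) with some constant, and put $G_n=8\pi e\sqrt n\,\nabla Z_n(0)$. Then $G_n\Rightarrow G$, and for each fixed $T$,*

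$$
\|F_n-Q_{U_n,h^{(n)}}-G_n\cdot z\|_{C^2(D_T)}=O_P(\epsilon).
$$

*Proof* In complex notation,

$$
2\pi e\,m(z)=e^{-z\bar z/2}\int e^{(z\bar w+\bar zw)/2}\,d\widetilde\mu_n(w). \tag{A.1}
$$

The bound on $\delta_n$ gives $\int\big||w|^2-2\big|\,d\widetilde\mu_n=O(\epsilon^2)$. Hence $\widetilde\mu_n$ has mass $1+O(\epsilon^2)$, and replacing a factor $|w|^2$ by $2$ in a moment costs $O(\epsilon^2)$. Up to complex conjugation, the nonconstant Taylor coefficients of (A.1) through degree four are

$$
\begin{aligned}
z^j:&\quad M_{n,j}/(j!\,2^{j/2}),\\
z\bar z:&\quad\tfrac14\textstyle\int(|w|^2-2)\,d\widetilde\mu_n=\tfrac14\epsilon^2(s-\delta_n)+O(\epsilon^4),\\
z^2\bar z:&\quad\textstyle\int\bar w\,\big(\tfrac1{16}|w|^2-\tfrac14\big)\,d\widetilde\mu_n=O(\epsilon^2),\\
z^3\bar z:&\quad\textstyle\int\bar w^2\big(\tfrac1{96}|w|^2-\tfrac1{16}\big)\,d\widetilde\mu_n=O(\epsilon),\\
z^2\bar z^2:&\quad\textstyle\int\big(\tfrac1{64}|w|^4-\tfrac18|w|^2+\tfrac18\big)\,d\widetilde\mu_n=-\tfrac1{16}+O(\epsilon^2).
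\end{aligned}
$$

In $F_n$, a coefficient of degree $k$ is multiplied by $4\epsilon^{k-4}$. The fifth derivatives of $m$ are uniformly bounded. Thus $\mathbb EF_n=Q_{U_n,h^{(n)}}+O(\epsilon)$ in $C^2(D_T)$. By Taylor's formula, $F_n-\mathbb EF_n-G_n\cdot z$ has $C^2(D_T)$ norm at most $C_T\epsilon N_n=O_P(\epsilon)$.

For the gradient, $\nabla\phi_H(-X)=(2\pi H^2)^{-1}Xe^{-|X|^2/(2H)}$ is bounded and continuous in $X$. By (4.1), every weak limit $\mu$ of $\mu_n$ is carried by $|w|^2=2$, has mean zero, and has covariance $I_2$. Under such a law the gradient summand has mean zero.

Put $d=(1+\lambda)/H$. Completing squares, as in Ren (2026, (C.5)), gives

$$
\mathbb E\big[XX^\top e^{-|X|^2/H}\mid w\big]=e^{-|w|^2/(1+\lambda)}\big(\lambda d^{-2}I_2+d^{-3}ww^\top\big).
$$

The covariance of $G_n$ therefore tends to

$$
16H^{-4}e^{2\lambda/(1+\lambda)}(\lambda d^{-2}+d^{-3})\,I_2=\sigma^2I_2 .
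$$

Lindeberg's theorem gives $G_n\Rightarrow G$. □

## Appendix B The area inequality

The proof first treats $y=0$, by comparing pairs of perpendicular lines. It then reaches $y>0$ by increasing $U$ while decreasing $y$ to zero. Fix an admissible $h$, and write $Q_U=Q_{U,h}$ and $K_y(U)=K_y(U,h)$.

### B.1 The gradient map

For a unit vector $\omega\in\mathbb C$,

$$
D^2Q_U(z)[\omega,\omega]=A+\operatorname{Re}(B\omega^2),\qquad A=U-2|z|^2,\quad B=h''(z)-\bar z^2. \tag{B.1}
$$

The Hessian eigenvalues are thus $A\pm|B|$. This formula does not require admissibility.

Write $h''=c_0+c_1z+c_2z^2$, so that $|c_2|\le1$. The quadratic part of (B.1) is at most $-2|z|^2+(1+|c_2|)|z|^2\le0$. Hence (B.1) is concave in $z$, and $P_U=\{A>|B|\}$ is convex.

Let $p\in P_U$, and let $p'\ne p$ have positive semidefinite Hessian. By concavity the Hessian is positive definite on the segment $[p,p')$, so $\nabla Q_U(p')\ne\nabla Q_U(p)$. Thus $\nabla Q_U$ is injective on $P_U$, and $p$ is the only weak minimum of $Q_U-\nabla Q_U(p)\cdot z$.

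By Sard's theorem, $K_0(U)$ and $\nabla Q_U(P_U)$ differ by a null set. Consequently

$$
|K_y(U)|=\int_{E}(A^2-|B|^2),\qquad E=\{p\in P_U:\nabla Q_U(p)\in K_y(U)\}. \tag{B.2}
$$

If $U\le0$, then $P_U$ is empty and Theorem 2.2 is immediate.

Suppose that $U>0$ and $h=0$. Then $P_U=\{|z|^2<U/3\}$, and its gradient image is the open disk of radius $r_U(0)$. For $g=(r,0)$ with $0\le r<r_U(0)$, the only weak minimum is $(a,0)$. The circle $|z|=c$ shows that the depth is at least the number $y$ in (2.1). The outward ray from $(a,0)$ shows that it is at most $y$. So $K_y(U)$ is the centered disk of radius $r_U(y)$, up to a null set. A linear $h$ translates this disk.

It remains to prove the strict inequality when $h''\not\equiv0$.

### B.2 Two perpendicular lines

**Lemma B.1** *For real $u,v$, put*

$$
J(u,v)=\int_{\mathbb R}\Big((2-x^2)_+^2-(x^2-u-vx)^2\Big)_+|x|\,dx .
$$

*Then $J(u,v)+J(-u,v')\le4=2J(0,0)$, with equality only for $u=v=v'=0$.*

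*Proof* By symmetry, assume $u,v,v'\ge0$.

*Case $u>6/5$.* With $t=x^2$, each of the four half-lines contributes $\frac12(\frac83-\mathsf d)$. Its deficit is

$$
\mathsf d=\int_0^2\min\{2-t,\ |x^2\mp u-\widetilde vx|\}^2\,dt,
$$

with the upper sign and $\widetilde v=v$ for the first integral, and the lower sign and $\widetilde v=v'$ for the second.

For the first integral and $x>0$, the absolute value is at least $(6/5-t)_+$. For the second integral and $x<0$, it is at least $t+6/5$. These two deficits sum to at least

$$
\int_0^{6/5}(\tfrac65-t)^2dt+\int_0^2\min\{2-t,\,t+\tfrac65\}^2dt=\tfrac23\big(\tfrac85\big)^3>\tfrac83 .
$$

Hence $J(u,v)+J(-u,v')<\frac{16}3-\frac43=4$.

*Case $u\le6/5$.* I first compute $J(u,v)$ for any $|u|\le6/5$ and $v\ge0$. Put $q=1+u/2\in[2/5,8/5]$ and

$$
f_1=2-u-vx,\qquad f_2=2+u+vx-2x^2 .
$$

The integrand is $f_1f_2|x|$ where both factors are positive, and zero elsewhere. The roots $-x_-<0<x_+$ of $f_2$ satisfy $x_+x_-=q$ and $x_+-x_-=v/2$.

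Consider a half-line on which $f_1\ge0$ up to the root of $f_2$, and let $T$ be the square of that root. Its contribution is

$$
\begin{aligned}
j(T)&=4T\int_0^1[2-q+(q-T)\rho](1-\rho)(q+T\rho)\,\rho\,d\rho\\
&=\frac{q(4-q)}3T+\frac{10-7q}{15}T^2-\frac15T^3 .
\end{aligned}
$$

This always applies to the negative half-line. Since $f_1+f_2=4-2x^2$, it applies to the positive half-line when $x_+^2\le2$. That condition means $v\le v_*$, for some $v_*>0$ depending on $u$.

For $v\le v_*$, put $N=v^2/8$. Using $x_+^2+x_-^2=2(N+q)$ and $x_+^2x_-^2=q^2$, we get

$$
\tfrac14J(u,v)=\tfrac12q^2(2-q)+2q(1-q)N+\tfrac13(2-5q)N^2-\tfrac25N^3. \tag{B.3}
$$

For $v\ge v_*$, the positive interval ends at the root of $f_1$. The square $S\le2$ of this root decreases with $v$. The contribution is

$$
(4-2q)\,S\Big(\frac{2+q}6-\frac S{10}\Big),
$$

which is nondecreasing in $S\in[0,2]$ because $q\ge2/5$. On the negative side, $T=q^2/x_+^2\le q^2/2$ also decreases with $v$. On this range,

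$$
j'(T)=(q+T)\Big(\frac{4-q}3-\frac{3T}5\Big)>0,
$$

because $q\le8/5$. Therefore $J(u,v)\le J(u,v_*)$ for $v\ge v_*$.

We may thus assume that (B.3) applies to both terms in the lemma. Put $d=u/2\ge0$. For the first term, $q=1+d$, and all terms of (B.3) involving $N$ are nonpositive. Their sum is negative unless $v=0$. For the second term, take $q=1-d$ and $N=v'^2/8$. Adding gives

$$
\tfrac14\{J(u,v)+J(-u,v')\}\le1-(d-N)^2-N\big(2d^2-\tfrac53dN+\tfrac25N^2\big).
$$

The quadratic form in the last bracket is positive definite, since $25/9<16/5$. The right side is therefore less than one unless $d=N=0$. □

### B.3 The area at zero depth

**Proposition B.2** *If $U>0$ and $h''\not\equiv0$, then*

$$
\int_{\mathbb C}\Big((U-2|z|^2)_+^2-|B|^2\Big)_+<\frac{4\pi}{27}U^3=\pi r_U(0)^2 .
$$

*Proof* For $0<\beta\le2$, put

$$
I_\beta(u,v)=\int_{\mathbb R}\Big((U-2\rho^2)_+^2-(\beta\rho^2-u-v\rho)^2\Big)_+|\rho|\,d\rho .
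$$

I claim that

$$
I_\beta(u,v)+I_\beta(-u,v')\le2I_\beta(0,0)=\frac{U^3}3\Big[1-\Big(\frac\beta{2+\beta}\Big)^2\Big], \tag{B.4}
$$

with equality only for $u=v=v'=0$.

Let $t_0=U/(2+\beta)$ and substitute $\rho=\sqrt{t_0}\,x$. Define

$$
V(x)=\big(1+\tfrac2\beta(1-x^2)\big)_+^2-(2-x^2)_+^2 .
$$

Since $2/\beta\ge1$, we have $V\ge0$ for $|x|\le1$ and $V\le0$ for $|x|\ge1$. The inequality $(X+V)_+\le X_++V_+$ gives

$$
\frac{I_\beta(u,v)}{\beta^2t_0^3}\le J\Big(\frac u{\beta t_0},\frac v{\beta\sqrt{t_0}}\Big)+\int_{-1}^1V(x)|x|\,dx,
$$

with equality at $u=v=0$. Lemma B.1 now proves the inequality in (B.4). Its right side comes from $I_\beta(0,0)=\int_0^{t_0}\{(U-2t)^2-\beta^2t^2\}\,dt$.

Now write $z=\rho e^{i\vartheta}$ with $\rho\in\mathbb R$ and $0\le\vartheta<\pi$. Then

$$
-e^{2i\vartheta}B=(1-c_2e^{4i\vartheta})\rho^2-c_0e^{2i\vartheta}-c_1e^{3i\vartheta}\rho .
$$

For almost every $\vartheta$, the number $\beta(\vartheta)=|1-c_2e^{4i\vartheta}|$ lies in $(0,2]$. Choose $\chi(\vartheta)$ of modulus one with $\chi\,(1-c_2e^{4i\vartheta})=\beta$. Multiplying by $\chi$ and taking real parts gives

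$$
|B|\ge|\beta\rho^2-u-v\rho|,\qquad u=\operatorname{Re}(\chi c_0e^{2i\vartheta}),\quad v=\operatorname{Re}(\chi c_1e^{3i\vartheta}).
$$

Replacing $\vartheta$ by $\vartheta+\pi/2$ leaves $\beta$ and $\chi$ unchanged and reverses the sign of $u$. By (B.4), the integral in the proposition is at most

$$
\frac{U^3}3\int_0^{\pi/2}\Big[1-\Big(\frac{\beta(\vartheta)}{2+\beta(\vartheta)}\Big)^2\Big]d\vartheta. \tag{B.5}
$$

Since $|c_2|\le1$, the mean of $\log\beta(\vartheta)$ is zero. Put $\zeta=\beta/(2+\beta)\le1/2$. The second derivative of $\zeta^2$ with respect to $\log\beta$ is $2\zeta^2(1-\zeta)(2-3\zeta)>0$. By Jensen's inequality, the mean of $\zeta^2$ is at least $1/9$, strictly unless $c_2=0$. So (B.5) is at most $4\pi U^3/27$.

Equality throughout would force $c_2=0$, hence $\chi=1$. It would also force $u=v=0$ for almost every $\vartheta$, hence $c_0=c_1=0$. □

By (B.2), this proves Theorem 2.2 for $y=0$.

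### B.4 From determinant to trace

**Lemma B.3** *Suppose that $h''\not\equiv0$ and $0<a^2<U/3$, and put $r=Ua-a^3$. For every Borel set $E\subset P_U$,*

$$
\int_E(A^2-|B|^2)\ge\pi r^2\quad\Longrightarrow\quad\int_EA>\pi ar .
$$

*Proof* Put $A_0=U-2a^2$, $\gamma=U-3a^2$ and $k=A_0-a^4/A_0$. Then $0<\gamma<A_0$ and $k>0$. Consider

$$
W=A^2-kA-(A-\gamma)_+^2 .
$$

For $A\ge\gamma$, it equals $\gamma^2(A/A_0-1)$. This is negative at $A=\gamma$, so $\gamma<k$. For $0\le A\le\gamma$, it equals $A(A-k)\le0$. Thus $W\ge0$ on $D_a$ and $W\le0$ on $P_U\setminus D_a$, which gives $\int_EW\le\int_{D_a}W$.

Next, $A-\gamma=3a^2-2|z|^2$. Proposition B.2, with $3a^2$ in place of $U$, gives

$$
\int_E\big((A-\gamma)_+^2-|B|^2\big)<4\pi a^6=\int_{D_a}\big((A-\gamma)^2-|z|^4\big).
$$

Adding the two inequalities yields

$$
\int_E(A^2-|B|^2)-k\int_EA<\int_{D_a}(A^2-|z|^4-kA)=\pi r^2-k\pi ar .
$$

Since $k>0$, the lemma follows. □

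### B.5 Positive depth

**Lemma B.4** *Let $\tau>0$ and $0<y'<y$, and put $\varrho=\sqrt{2\tau(y-y')}$. With $E$ as in (B.2),*

$$
|K_{y'}(U+\tau)|\ge|K_y(U)|+2\tau\int_EA+2\varrho\sqrt{\pi|K_y(U)|}. \tag{B.6}
$$

*Proof* Assume that $E$ is nonempty, since otherwise the right side is zero. Take $p\in E$ and $0<\eta<y$. The point $p$ is the only weak minimum of the corresponding tilted quartic. So there is a basin $(O,p)$ with

$$
Q_U(x)-Q_U(p)-\nabla Q_U(p)\cdot(x-p)\ge y-\eta\qquad(x\in\partial O).
$$

Now replace $Q_U$ by $Q_{U+\tau}$, and replace the tilt by $\nabla Q_{U+\tau}(p)+\xi$ with $|\xi|<\varrho$. The left side changes by

$$
\tfrac\tau2|x-p|^2-\xi\cdot(x-p)\ge-\frac{\varrho^2}{2\tau}=y'-y .
$$

Letting $\eta\downarrow0$ shows that $K_{y'}(U+\tau)$ contains the Minkowski sum of $\nabla Q_{U+\tau}(E)$ and the open disk of radius $\varrho$.

The map $\nabla Q_{U+\tau}$ is injective on $E\subset P_{U+\tau}$, with Jacobian $(A+\tau)^2-|B|^2$. The image of $E$ therefore has area at least $|K_y(U)|+2\tau\int_EA$. For nonempty bounded measurable planar sets with measurable sum, the Brunn–Minkowski inequality states that $|S+S'|^{1/2}\ge|S|^{1/2}+|S'|^{1/2}$ (Gardner 2002). Applying it gives (B.6). □

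*Proof of Theorem 2.2.* Let $h''\not\equiv0$, $U_0>0$ and $0<y_0<U_0^2/4$. Let $0<a_0<c$ be the corresponding roots in (2.1).

Keep $c$ fixed, and let $U$ increase through $[U_0,3c^2)$. Define $a(U)\in[a_0,c)$, $y(U)>0$ and $r(U)=r_U(y(U))$ by (2.1). Then $r(U)=c(U-c^2)$, and differentiation gives

$$
r'(U)=c,\qquad y'(U)=-\tfrac12(c-a)^2 .
$$

Put

$$
F(U)=|K_{y(U)}(U)|,\qquad\Xi(U)=F(U)-\pi r(U)^2 .
$$

Lemma B.4 shows that $F$ is nondecreasing. Along this curve, the radius in that lemma is $\varrho=\tau(c-a)+o(\tau)$. At any $U$ with $\Xi(U)\ge0$, Lemmas B.3 and B.4 therefore give

$$
\liminf_{\tau\downarrow0}\frac{F(U+\tau)-F(U)}\tau>2\pi ar+2\pi r(c-a)=2\pi rc=(\pi r^2)' .
$$

So whenever $\Xi(U)\ge0$, we have $\Xi(U+\tau)>\Xi(U)$ for all small $\tau>0$.

Suppose that $\Xi(U_0)\ge0$. Then $\eta:=\Xi(U_1)>0$ for some $U_1>U_0$. Let $U_2$ be the supremum of those $U\in[U_1,3c^2)$ for which $\Xi\ge\eta$ on $[U_1,U]$. If $U_2<3c^2$, then $\Xi(U_2)\ge\eta$, because $F$ is nondecreasing and $r$ is continuous. The inequality then extends beyond $U_2$, a contradiction. Hence $\Xi\ge\eta$ on $[U_1,3c^2)$.

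On the other hand, Proposition B.2 gives $F(U)\le|K_0(U)|<4\pi U^3/27$. Thus

$$
\limsup_{U\uparrow3c^2}\Xi(U)\le4\pi c^6-\pi(2c^3)^2=0 .
$$

This contradiction proves that $|K_{y_0}(U_0)|<\pi r_{U_0}(y_0)^2$.

Finally, the sets $K_y(U_0)$ decrease with $y$, and $r_{U_0}(y)\to0$ as $y\uparrow U_0^2/4$. They are therefore null for $y\ge U_0^2/4$. Together with Sections B.1 and B.3, this completes the proof. □
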